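# On the Mean Width of Random Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask by how much a neural network layer with random Gaussian weights is guaranteed to shrink the Gaussian mean width of its data. The contraction principle gives the Lipschitz constant of the activation. We determine the optimal factor, in the limit of many neurons and uniformly over all subsets of all spheres, by a variational formula. For semi-truncated linear and sigmoidal activations it equals the root-mean-square slope, however complex the data are compared with the layer. For softplus and for a ReLU with a positive threshold it is larger than that slope, and equals $1/\sqrt2$. We then draw conclusions for deep networks and for the number of samples that represent their output.

## 1 Introduction

The Gaussian mean width of a data set controls how many random neurons are needed to embed it. To analyze a deep random network, Giryes, Sapiro and Bronstein (2014; 2016) therefore follow the mean width from layer to layer. Their activations are semi-truncated linear, that is, linear on an interval that contains the origin and constant outside it. At this step their argument uses only that the activation does not expand distances. We ask what is lost there: *by what factor must the activation reduce the mean width?*

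There are two natural candidates. The first is the Lipschitz constant of the activation $f$. It is valid for every data set by the Sudakov–Fernique inequality, and to our knowledge it is the best uniform bound available. The second is $\sqrt\chi$, where

$$\chi=E f'(Z)^2,\qquad Z\sim N(0,1).$$

This is the factor for two nearby points in an infinitely wide layer (Poole et al., 2016). For a steep, saturating activation it is arbitrarily smaller than the Lipschitz constant.

There is reason to doubt the second candidate. When the squared mean width is comparable to the number of neurons, the data may contain points whose pre-activations are far from Gaussian, and the mean width is a supremum that can exploit them. We show that this does happen for some activations, and we find the optimal factor in general (Theorem 1). We then prove that for semi-truncated linear and sigmoidal activations no data set gains from it (Theorem 2).

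Dittmer et al. (2018) use the mean width to study ReLU layers, and Dirksen et al. (2022) bound its change under a random ReLU layer up to absolute constants. The mean width of a layer's output is also the ground state energy of a perceptron model. Parisi functionals for such models appear in Montanari and Zhou (2024), and interpolations related to ours appear in Chen and Mourrat (2026) and Camilli et al. (2026). We use this spin glass machinery, above all the ultrametricity theorem of Panchenko (2013b), to compare a nonlinear layer with a linear one on an arbitrary set.

## 2 Mean Width After a Single Layer

The Gaussian mean width of a bounded set $K\subset\mathbb R^n$ is

$$\omega(K)=E\sup_{x,y\in K}\mathbf g\cdot(x-y)=2w(K),\qquad w(K)=E\sup_{x\in K}\mathbf g\cdot x,$$

where $\mathbf g=(g_i)$ is a standard Gaussian vector. Throughout, $g,Z,Z'$ are independent standard normal scalars. The activation $f$ is nonconstant and 1-Lipschitz, and its derivative is continuous almost everywhere.

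A layer with $m$ neurons is the map $F(x)=m^{-1/2}f(Gx)$. Here $G$ is an $m\times n$ standard Gaussian matrix with rows $a_i$, and $f$ acts element-wise. This scaling keeps the truncation points on the scale of the pre-activations. We wish to find

$$\kappa_m(f)=\sup_n\ \sup_{K\subset\mathbb S^{n-1},\ |K|\ge2}\ \frac{E\,\omega(F(K))}{\omega(K)} .$$

Let $\gamma:[0,1)\to[0,\infty)$ be a nondecreasing step function and let $\phi$ be Lipschitz. Put $\Phi(1,y)=\phi(y)$. On a step $[q_-,q_+)$ where $\gamma=t$, put

$$\Phi(q,y)=t^{-1}\log E\exp\big(t\,\Phi(q_+,\,y+\sqrt{q_+-q}\,Z)\big),$$

read as a plain expectation if $t=0$. The Parisi functional is $\mathcal P_\gamma(\phi)=\Phi(0,0)$. The recursion does not increase Lipschitz constants, so Jensen's inequality and Gaussian concentration give

$$0\le \mathcal P_\gamma(\phi)-E\phi(Z)\le\tfrac12\,\mathrm{Lip}(\phi)^2\int_0^1\gamma. \tag{1}$$

The right inequality is an equality for linear $\phi$. Also $\mathcal P_\gamma(\beta\phi)=\beta\,\mathcal P_{\beta\gamma}(\phi)$ for $\beta>0$. Define

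$$\Lambda=\Lambda(f)=\sup_{\gamma\neq0}\ \frac{E\,\mathcal P_\gamma(gf)}{\frac12\int_0^1\gamma}. \tag{2}$$

**Theorem 1.** *We have $\chi\le\Lambda(f)\le1$ and*

$$\lim_{m\to\infty}\kappa_m(f)=\sqrt{\Lambda(f)}.$$

*Proof.* We may assume that $f(0)=0$ and, by monotone convergence, that $K$ is finite. Note that

$$\sqrt m\,E\,w(F(K))=E\max_{x\in K}\sum_{i=1}^m g_if(a_i\cdot x).$$

We use symmetrization, the contraction principle, and the fact that a $c$-Lipschitz map multiplies $w$ by at most $c$ (Ledoux and Talagrand, 1991). We also use the bounds of Gordon (1988): for an $N\times n$ standard Gaussian matrix $P$ and $K\subset\mathbb S^{n-1}$,

$$\sqrt N-1-w(K)\le E\inf_K\|Px\|\le E\sup_K\|Px\|\le\sqrt N+w(K). \tag{3}$$

Both extrema are 1-Lipschitz in $P$, so they obey Gaussian concentration and have variance at most one.

The bound $\Lambda\le1$ follows from (1). Let $c_k$ be the coefficients of $f$ in the orthonormal Hermite basis. For $\gamma=\epsilon\mathbf 1_{[q,1)}$ and $\epsilon\to0$, the ratio in (2) tends to

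$$\frac{E\,\mathrm{Var}_{Z'}f(\sqrt q\,Z+\sqrt{1-q}\,Z')}{1-q}=\sum_k c_k^2\,\frac{1-q^k}{1-q}.$$

As $q\to1$ this tends to $\sum_k kc_k^2=\chi$. Hence $\Lambda\ge\chi>0$.

Step 1 proves the lower bound on $\kappa_m$. Steps 2 and 3 prove the upper bound when $w(K)/\sqrt m$ is small or large, and Steps 4–6 treat the range in between.

**Step 1: extremal sets.** The sets are the trees of Derrida's (1985) generalized random energy model. Adding a small positive constant to $\gamma$ does not decrease $\mathcal P_\gamma$, so in (2) it suffices to consider positive $\gamma$. Let its steps have lengths $d_1,\dots,d_r$ and values $0<\gamma_1\le\dots\le\gamma_r$. For independent standard normal $z_1,\dots,z_r$ put

$$X_r=gf\Big(\sum_l\sqrt{d_l}\,z_l\Big),\qquad X_{l-1}=\gamma_l^{-1}\log E_{z_l}e^{\gamma_lX_l},\qquad W_l=e^{\gamma_l(X_l-X_{l-1})}.$$

Thus $X_0=\mathcal P_\gamma(gf)$. Let $Q$ be the law of $(g,z_1,\dots,z_r)$ that has density $\prod_lW_l$ with respect to the Gaussian law. Under $Q$, the variable $g$ is standard normal, and $W_l$ is the density of $z_l$ given the earlier variables.

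The relative entropies $D_l=E_Q\log W_l\ge0$ are finite, since $X_l$ is $|g|$-Lipschitz in $z_l$. They are not all zero, since $f$ is nonconstant. Write $A=\frac12\int\gamma$ and $B=\sum_lD_l/\gamma_l>0$, and let $\varrho$ be the ratio in (2). Telescoping gives $E_QX_r=\varrho A+B$.

Fix $\eta>0$. Take a rooted tree of depth $r$ in which every vertex at depth $l-1$ has $N_l=\lceil e^{m(D_l+\eta)}\rceil$ children. Attach orthonormal vectors $e_v$ to the vertices. Let $K$ consist of the unit vectors $\sum_l\sqrt{d_l}\,e_{v_l}$, where $(v_1,\dots,v_r)$ runs over the paths from the root.

We first bound $w(K)$. Let $M_l$ be the maximum of $\sum_{j>l}\sqrt{d_j}\,\mathbf g\cdot e_{v_j}$ over the paths below a given vertex at depth $l$. For $t_l=s\sqrt m\,\gamma_l$ with $s>0$, bounding a maximum by a sum gives

$$t_l^{-1}\log Ee^{t_lM_{l-1}}\le t_l^{-1}\log N_l+\tfrac12t_ld_l+t_l^{-1}\log Ee^{t_lM_l}.$$

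The last term can only increase if $t_l$ is replaced by $t_{l+1}$. Iterating and optimizing over $s$, we get

$$w(K)\le\big(2\sqrt{AB_\eta}+o(1)\big)\sqrt m,\qquad B_\eta=\sum_l(D_l+\eta)/\gamma_l.$$

Next we choose a good path by rejection sampling, as in channel simulation (Harsha et al., 2010). The vectors $Ge_v\in\mathbb R^m$ are independent and standard Gaussian. Suppose $v_1,\dots,v_{l-1}$ have been chosen. For each child $v$ of the current vertex let

$$W(v)=\prod_{i\le m}W_l\big(g_i,(Ge_{v_1})_i,\dots,(Ge_{v_{l-1}})_i,(Ge_v)_i\big),\qquad T=e^{m(D_l+\eta/2)}.$$

Accept each child independently with probability $\mathbf 1\{W(v)\le T\}\,W(v)/T$. Let $v_l$ be the first accepted child, or any child if none is accepted.

Let $\pi$ be the probability of $\{W\le T\}$ under $Q^{\otimes m}$, given the earlier variables. Each child is accepted with probability $\pi/T$. An accepted child has its conditional law under $Q^{\otimes m}$, further conditioned on $\{W\le T\}$. The error in total variation at this level is therefore at most $1-\pi+\exp(-\pi e^{m\eta/2})$. By the law of large numbers, $\pi\to1$ in $Q^{\otimes m}$-probability.

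By induction on $l$, the law of $(\mathbf g,Ge_{v_1},\dots,Ge_{v_r})$ is within $o(1)$ of $Q^{\otimes m}$ in total variation. So at the chosen point, $m^{-1}\sum_ig_if(a_i\cdot x)\to\varrho A+B$ in probability. The maximum over $K$ also dominates the value at one fixed point, which tends to zero in $L^1$. Taking expectations and then letting $\eta\to0$,

$$\liminf_m\kappa_m\ge\frac{\varrho A+B}{2\sqrt{AB}}\ge\sqrt\varrho .$$

Hence $\liminf_m\kappa_m\ge\sqrt\Lambda$.

**Step 2: small sets.** We show that for every $\epsilon>0$ there are $\delta>0$ and $m_0$ such that

$$E\,w(F(K))\le(\sqrt\chi+\epsilon)\,w(K)\qquad\text{if } m\ge m_0\text{ and }w(K)\le\delta\sqrt m. \tag{4}$$

The function $h(y)=\sup_z\,(f'(z)^2-J|y-z|)$ is $J$-Lipschitz, and $f'^2\le h\le1$. Put $\lambda^2=Eh(Z)$. Since $f'$ is continuous almost everywhere, we can fix $J$ so large that $\lambda\le\sqrt\chi+\epsilon/2$. It then suffices to prove

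$$E\,w(F(K))\le\Big(\lambda+\frac{2+4Jw(K)}{\lambda\sqrt m}\Big)w(K). \tag{5}$$

We may assume that $f$ is smooth: mollify it at radius $\eta$, replace $h$ by $\min(1,h+J\eta)$, and let $\eta\to0$ at the end.

We interpolate a soft maximum, as in Chatterjee (2005). With new independent standard Gaussians $z_i\in\mathbb R$ and $a_0\in\mathbb R^n$, put

$$y_i(x)=\sqrt t\,a_i\cdot x+\sqrt{1-t}\,z_i,\qquad H_t(x)=\frac1{\sqrt m}\sum_ig_if(y_i(x))+\lambda\sqrt{1-t}\,a_0\cdot x .$$

Let $\varphi(t)=\beta^{-1}E\log\sum_{x\in K}e^{\beta H_t(x)}$. Write $\langle\cdot\rangle$ for the average over independent samples $x^1,x^2,\dots$ from the Gibbs measure, and $R_{ll'}=x^l\cdot x^{l'}$ for their overlaps.

The variance of $y_i(x)$ does not depend on $t$, so the terms with $f''$ drop out of the Gaussian interpolation formula. What remains is

$$\varphi'(t)=\frac\beta2E\Big\langle(1-R_{12})\Big(\frac1m\sum_ig_i^2f'(y_i(x^1))f'(y_i(x^2))-\lambda^2\Big)\Big\rangle .$$

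By Cauchy–Schwarz, the average over $i$ is at most $S=\max_xS(x)$, where $S(x)=m^{-1}\sum_ig_i^2h(y_i(x))$. The variable $S$ does not depend on $a_0$. Integration by parts in $a_0$ gives

$$\beta\lambda\sqrt{1-t}\;E_{a_0}\langle1-R_{12}\rangle=E_{a_0}\langle a_0\cdot x^1\rangle\le w(K).$$

Therefore

$$\varphi'(t)\le \frac{w(K)}{2\lambda\sqrt{1-t}}\,E(S-\lambda^2)_+ .$$

Every $S(x)$ has mean $\lambda^2$. Fix $x_0\in K$ and let $\varepsilon_i$ be independent random signs. Symmetrization and contraction give

$$E(S-\lambda^2)_+\le E|S(x_0)-\lambda^2|+\frac{2J}mE\max_x\sum_i\varepsilon_ig_i^2y_i(x)\le\frac{\sqrt3+2\sqrt3\,Jw(K)}{\sqrt m}.$$

Integrating over $t$ and letting $\beta\to\infty$ proves (5).

**Step 3: large sets.** Take $\gamma$ equal to a constant $t>0$. Shifting the Gaussian variable by $v$ and applying Jensen's inequality gives, for every $v\in\mathbb R$,

$$\mathcal P_t(gf)\ge g\,E_Zf(Z+v)-\frac{v^2}{2t}\ge gf(v)-|g|-\frac{v^2}{2t}. \tag{6}$$

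Apply this with $g=g_i$ and $v=a_i\cdot x$, and sum over $i$. By (2) and (3),

$$\sqrt m\,E\,w(F(K))\le\frac{m\Lambda t}2+m+\frac{(w(K)+\sqrt m+1)^2}{2t}.$$

Optimizing over $t$ gives

$$E\,w(F(K))\le\sqrt\Lambda\,w(K)+3\sqrt m. \tag{7}$$

This is enough when $w(K)\ge3\sqrt m/\epsilon$. In view of (4), it remains to prove, for each fixed $C_1$ and uniformly over all $K$ with $w(K)\le C_1\sqrt m$, that

$$E\,w(F(K))\le\sqrt\Lambda\,w(K)+o(\sqrt m). \tag{8}$$

**Step 4: reduction to exponentially many points.** We claim that it suffices to prove (8), for each fixed $C_0$, uniformly over the sets

$$K\subset\mathbb S^{N-1}\quad\text{with}\quad N\le C_0m,\quad\log|K|\le C_0m. \tag{9}$$

Let $w(K)\le C_1\sqrt m$ and $\epsilon\le1/2$. Put $N=Dm$, where $D$ is an integer with $\epsilon\sqrt D\ge C_1+3$. Take independent standard Gaussian matrices $P$ of size $N\times n$ and $G'$ of size $m\times N$. The matrix $(G'G'^T)^{-1/2}G'$ has orthonormal rows, so we may realize $G$ as $(G'G'^T)^{-1/2}G'P$.

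Put $x'=Px/\|Px\|$ and $K'=\{x':x\in K\}$, and let $F'$ be the layer with matrix $G'$. Then

$$G'x'=\|Px\|^{-1}(G'G'^T)^{1/2}\,Gx .$$

Let $\mathcal E$ be the event that $\|Px\|$ lies in $[(1-\epsilon)\sqrt N,(1+\epsilon)\sqrt N]$ for all $x\in K$. By (3) and concentration, with probability at least $1-4e^{-m/2}$ the event $\mathcal E$ holds and the singular values of $G'$ lie in the same interval. In that case $\|G'x'-Gx\|\le4\epsilon\|Gx\|$, so

$$w(F(K))\le w(F'(K'))+4\epsilon\sup_K\|Gx\|.$$

In every case $w(F(K))\le\sup_K\|Gx\|$, and this supremum has $L^2$ norm at most $(C_1+2)\sqrt m$. Hence

$$E\,w(F(K))\le E\big[\mathbf 1_{\mathcal E}\,w(F'(K'))\big]+(4\epsilon+o(1))(C_1+2)\sqrt m .$$

Normalization is $1/s$-Lipschitz outside the ball of radius $s$, and $E\,w(PK)\le\sqrt N\,w(K)$. So $E[\mathbf 1_{\mathcal E}\,w(K')]\le w(K)/(1-\epsilon)$.

Finally, given $P$, replace $K'$ by an $(\epsilon/\sqrt D)$-net inside it with at most $(3\sqrt D/\epsilon)^N$ points. This does not increase $w(K')$, and it lowers $E_{G'}w(F'(K'))$ by at most $(\epsilon/\sqrt D)\,E\|G'\|\le2\epsilon\sqrt m$. The net satisfies (9). Applying (8) to it and letting $\epsilon\to0$ proves the claim.

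**Step 5: the effect of one neuron.** Let $\mu$ be a random probability measure on a unit sphere, and let $a$ be an independent standard Gaussian vector. Fix $\beta>0$ and put

$$\mathcal L_\mu(\phi)=E\log\int e^{\phi(a\cdot x)}d\mu(x),\qquad\mathcal D(\mu)=E_g\mathcal L_\mu(\beta gf)-\mathcal L_\mu(\beta\sqrt\Lambda\,\mathrm{id}).$$

As in (1), $0\le\mathcal L_\mu(\phi)-E\phi(Z)\le\mathrm{Lip}(\phi)^2/2$. In particular $\mathcal D(\mu)\le\beta^2/2$.

For $j\ge2$, $p\ge1$ and a monomial $\psi$ in the overlaps of the first $j$ samples from $\mu$, the Ghirlanda–Guerra defect is

$$\Delta_\mu(j,p,\psi)=\Big|\,jE\langle\psi R_{1,j+1}^p\rangle-E\langle\psi\rangle E\langle R_{12}^p\rangle-\sum_{l=2}^jE\langle\psi R_{1l}^p\rangle\Big| .$$

For each step distribution function $\zeta$ on $[0,1]$ there is a Ruelle probability cascade. It is a random probability measure on a sphere of some radius $\sqrt{q_*}\le1$ in a Hilbert space, and its overlap has distribution function $\zeta$. We use two published facts (Panchenko, 2013a, Sections 2.3–2.4; 2013b).

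**(a)** Suppose that the off-diagonal overlap arrays of random measures $\mu_k$ converge in law and that every defect tends to zero. Then the off-diagonal overlap arrays of some sequence of cascades $\zeta_k$ have the same limit.

**(b)** Let $x$ be sampled from the cascade $\zeta$. Let $\nu_\zeta$ be the conditional law of $a\cdot x+\sqrt{1-q_*}\,Z$, given the cascade and the isonormal Gaussian process $a$. Then, for Lipschitz $\phi$,

$$\mathcal P_\zeta(\phi)=E\log\int e^\phi\,d\nu_\zeta. \tag{10}$$

We deduce that

$$\text{if every defect of }\mu_k\text{ tends to zero, then }\limsup_k\mathcal D(\mu_k)\le0. \tag{11}$$

Pass to a subsequence that attains the upper limit and along which the arrays converge, and take $\zeta_k$ from (a). Both $\mathcal L_{\mu_k}(\phi)$ and $\mathcal P_{\zeta_k}(\phi)$ have the form $E\log\int e^\phi d\nu$ for a random measure $\nu$ on $\mathbb R$. In both cases, samples $y_1,\dots,y_j$ from $\nu$ are, given the overlaps, centered Gaussian with unit variances and covariances $R_{ll'}$. Thus

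$$E\log\frac1j\sum_{l\le j}e^{\phi(y_l)}$$

is in both cases the expectation of the same continuous function of the overlaps.

This quantity differs from $E\log\int e^\phi d\nu$ by at most $2j^{-1/2}(Ee^{2\phi(Z)}Ee^{-2\phi(Z)})^{1/2}$. To see this, use $|\log s-\log t|\le|s-t|(s^{-1}+t^{-1})$, then Cauchy–Schwarz and Jensen. Hence $\mathcal L_{\mu_k}(\phi)-\mathcal P_{\zeta_k}(\phi)\to0$.

The last difference is bounded by $\mathrm{Lip}(\phi)^2/2$, so for $\phi=\beta gf$ we may integrate over $g$. Now (11) follows, because (2) gives

$$E\,\mathcal P_\zeta(\beta gf)=\beta\,E\,\mathcal P_{\beta\zeta}(gf)\le\tfrac12\beta^2\Lambda\int\zeta=\mathcal P_\zeta(\beta\sqrt\Lambda\,\mathrm{id}).$$

**Step 6: replacing the neurons one at a time.** Let $K$ satisfy (9), and for $0\le k\le m$ put

$$H_k(x)=\sum_{i\le k}g_if(a_i\cdot x)+\sqrt\Lambda\sum_{i>k}a_i\cdot x .$$

Then $E\max H_m=\sqrt m\,E\,w(F(K))$ and $E\max H_0=\sqrt{m\Lambda}\,w(K)$.

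We add the usual perturbation $\Xi(x)=m^{1/3}\sum_{p\ge1}2^{-p}\theta_p\xi_p(x)$. The $\theta_p$ are independent and uniform on $[1,2]$, and the $\xi_p$ are independent centered Gaussian fields with covariance $(x\cdot x')^p$. By Jensen's inequality, $\varphi_k=E\log\sum_xe^{\beta H_k(x)+\Xi(x)}$ satisfies

$$0\le\varphi_k-\beta E\max H_k\le C_0m+m^{2/3}. \tag{12}$$

Let $\mu_{k,\theta}$ be the Gibbs measure of $\beta H_k+\Xi$ with the $k$-th neuron removed and $\theta$ held fixed. It is independent of $(g_k,a_k)$, so

$$\varphi_k-\varphi_{k-1}=E_\theta\,\mathcal D(\mu_{k,\theta}).$$

We check that the defects of $\mu_{k,\theta}$ are small, uniformly in $k$ and $K$, following Panchenko (2013a, Section 3.2). Fix $p$ and put $c=2^{-p}m^{1/3}$. Let $\Psi$ be the logarithm of the partition function of $\mu_{k,\theta}$, as a convex function of $\theta_p\in[0,3]$, and let $\bar\Psi=E\Psi$. The Gaussian Poincaré inequality gives

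$$\mathrm{Var}\,\Psi\le\beta^2E\|G\|^2+\beta^2m+3m^{2/3}=O(m).$$

Moreover,

$$\Psi'=c\langle\xi_p\rangle,\qquad\Psi''=c^2\big\langle(\xi_p-\langle\xi_p\rangle)^2\big\rangle,\qquad\bar\Psi'=c^2\theta_p\big(1-E\langle R_{12}^p\rangle\big)\in[0,6c^2].$$

So $\int_1^2E\langle(\xi_p-\langle\xi_p\rangle)^2\rangle\,d\theta_p\le6$. For $0<s\le1$, convexity gives

$$E|\Psi'-\bar\Psi'|\le\bar\Psi'(\theta_p+s)-\bar\Psi'(\theta_p-s)+O(\sqrt m/s).$$

The integral of the right side over $[1,2]$ is at most $12c^2s+O(\sqrt m/s)$. Taking $s=m^{-1/12}$ and combining the two bounds, we get $E_\theta E\langle|\xi_p-E\langle\xi_p\rangle|\rangle=O(m^{1/4})$.

Integration by parts shows that

$$\big|E\langle\psi\,\xi_p(x^1)\rangle-E\langle\psi\rangle E\langle\xi_p\rangle\big|=c\,\theta_p\,\Delta_{\mu_{k,\theta}}(j,p,\psi).$$

Therefore $E_\theta\Delta_{\mu_{k,\theta}}(j,p,\psi)=O(m^{-1/12})$, with a constant that depends only on $p$, $\beta$ and $C_0$.

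By (11) and a diagonal argument, for every $\epsilon>0$ we have $\mathcal D(\mu)\le\epsilon$ as soon as a certain finite list of defects is small enough. Markov's inequality and the bound $\mathcal D\le\beta^2/2$ now give $\varphi_k-\varphi_{k-1}\le o(1)$, uniformly in $k$ and $K$. Summing over $k$ and using (12),

$$E\,w(F(K))-\sqrt\Lambda\,w(K)\le\big(C_0/\beta+o(1)\big)\sqrt m .$$

Since $\beta$ is arbitrary, this proves (8) and the theorem. $\square$

## 3 Semi-Truncated Linear and Sigmoidal Activations

We now evaluate the formula. Call $f$ *S-shaped* if it is nondecreasing, convex on $(-\infty,0]$ and concave on $[0,\infty)$. The hyperbolic tangent and the logistic function are S-shaped. So is every continuous semi-truncated linear function, since it is a multiple of $\min(\max(y,a),b)$ with $-\infty\le a\le0<b\le\infty$.

**Theorem 2.**

*(i) If $f$ is S-shaped, then $\kappa_m(f)\to\sqrt{Ef'(Z)^2}$. In particular, if $f(y)=\min(\max(y,a),b)$ with $a\le0<b$, then*

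$$E\,\omega(F(K))\le\Big(\sqrt{P(a<Z<b)}+o(1)\Big)\,\omega(K)$$

*as $m\to\infty$, uniformly over all $n$ and all $K\subset\mathbb S^{n-1}$, and the constant is optimal.*

*(ii) Suppose that $f$ is nondecreasing, that $f'(y)+f'(-y)\le1$ almost everywhere, and that $f'(y)\to1$ as $y\to\infty$. Then $\kappa_m(f)\to1/\sqrt2$.*

For the hard tanh ($a=-1$, $b=1$) the factor is about $0.826$. Part (ii) covers softplus and $f(y)=\max(y-a,0)$ with $a>0$, and both have $\chi<1/2$. In the second example $\chi=P(Z>a)$ can be arbitrarily small. The requirement that the linear interval contain the origin therefore cannot be dropped from (i).

*Proof.* By Theorem 1 we must show that $\Lambda\le\chi$ in case (i) and that $\Lambda=1/2$ in case (ii). Assume that $f(0)=0$.

**Step 1: odd functions.** Let $\phi$ be odd, Lipschitz and S-shaped. We claim that

$$\mathcal P_\gamma(\phi)\le\tfrac12\,E\phi'(Z)^2\int\gamma. \tag{13}$$

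The derivative $\phi'$ is a mixture of indicators of symmetric intervals, possibly including $\mathbb R$. Convolution with a narrow Gaussian therefore preserves the hypotheses. Both sides of (13) are continuous under this approximation, so we may assume that $\phi'$ is smooth with bounded derivatives.

On each step of $\gamma$, the functions $\Phi$ and $u=\Phi_y$ satisfy

$$\Phi_q+\tfrac12\Phi_{yy}+\tfrac12\gamma u^2=0,\qquad u_q+\tfrac12u_{yy}+\gamma uu_y=0 .$$

Let $B$ be a standard Brownian motion. As in Auffinger and Chen (2015), Itô's formula gives $u(q,y)=E\phi'(Y_1)$, where

$$dY_s=\gamma(s)u(s,Y_s)\,ds+dB_s,\qquad Y_q=y.$$

In particular $u\ge0$.

For $y>0$, start a second solution $X$ from $-y$ at time $q$. Drive it by $-B$ until it meets $Y$, and let $X=Y$ afterwards. This is the reflection coupling of Lindvall and Rogers (1986). Before the meeting we have $X<Y$. The sum $X+Y$ starts at zero, has no Brownian part and has nonnegative drift, so $|X|\le Y$.

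Since $\phi'$ is even and nonincreasing on $[0,\infty)$, it follows that $\phi'(X_1)\ge\phi'(Y_1)$, whether or not the paths meet. Thus $u(q,-y)\ge u(q,y)$ for $y>0$, and hence $E[B_q\,u(q,B_q)^3]\le0$.

Now evaluate $u$ and its derivatives at $(q,B_q)$. The equation for $u$ and Gaussian integration by parts give

$$\frac d{dq}Eu^2=Eu_y^2-2\gamma E[u^2u_y]=Eu_y^2-\frac{2\gamma}{3q}E[B_qu^3]\ge0 .$$

So $Eu(q,B_q)^2\le E\phi'(Z)^2$ for all $q$. Finally, $\frac d{dq}E\Phi(q,B_q)=-\frac12\gamma Eu^2$ and $E\Phi(1,B_1)=0$. Integrating over $q$ proves (13).

**Step 2: a rearrangement of slopes.** The following inequality is in the spirit of Lorentz (1953). Suppose that Lipschitz functions satisfy $\psi_1+\psi_2=\phi_1+\phi_2$ and $\psi_1'\ge\max(\phi_1',\phi_2')$. Then

$$\mathcal P_\gamma(\phi_1)+\mathcal P_\gamma(\phi_2)\le\mathcal P_\gamma(\psi_1)+\mathcal P_\gamma(\psi_2). \tag{14}$$

Indeed, $\psi_1-\phi_1$ and $\psi_1-\phi_2$ are nondecreasing. For $y\le z$, the number $\psi_1(z)+\psi_2(y)$ is therefore at least as large as each of $\phi_1(z)+\phi_2(y)$ and $\phi_1(y)+\phi_2(z)$. Convexity of the exponential gives

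$$e^{\phi_1(z)+\phi_2(y)}+e^{\phi_1(y)+\phi_2(z)}\le e^{\psi_1(z)+\psi_2(y)}+e^{\psi_1(y)+\psi_2(z)},$$

because the two exponents on each side have the same sum. Integrating in both variables yields

$$\int e^{\phi_1}d\nu\int e^{\phi_2}d\nu\le\int e^{\psi_1}d\nu\int e^{\psi_2}d\nu$$

for every probability measure $\nu$ on $\mathbb R$. By (10), this proves (14) for $\gamma\le1$. The general case follows by scaling.

**Step 3: conclusion.** Put $\tilde f(y)=-f(-y)$. Reflection gives $\mathcal P_\gamma(-sf)=\mathcal P_\gamma(s\tilde f)$, so

$$2E\,\mathcal P_\gamma(gf)=E\big[\mathcal P_\gamma(|g|f)+\mathcal P_\gamma(|g|\tilde f)\big].$$

In case (i), let $f_1$ and $f_2$ vanish at zero and have derivatives $\max(f'(y),f'(-y))$ and $\min(f'(y),f'(-y))$. Both are odd and S-shaped, and $Ef_1'(Z)^2+Ef_2'(Z)^2=2\chi$. Apply (14) with $\psi_1=|g|f_1$ and $\psi_2=|g|f_2$, and then apply (13). This gives $2E\,\mathcal P_\gamma(gf)\le\chi\int\gamma$, that is, $\Lambda\le\chi$.

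In case (ii), apply (14) with $\psi_1=|g|(f+\tilde f)$ and $\psi_2=0$. The function $f+\tilde f$ is odd and 1-Lipschitz, so (1) gives $\Lambda\le1/2$. Conversely, (6) with $v=t\max(g,0)$ gives $E\,\mathcal P_t(gf)\ge t/4-o(t)$ as $t\to\infty$. Hence $\Lambda\ge1/2$. $\square$

## 4 Mean Width Along the Entire Network

For the input of every layer to lie on the sphere, we normalize each output. We also allow a Gaussian bias of variance $\sigma^2\in[0,1)$, by appending a constant coordinate. A layer is now

$$x\mapsto \frac{F(\tilde x)}{\|F(\tilde x)\|},\qquad \tilde x=\big(\sqrt{1-\sigma^2}\,x,\ \sigma\big).$$

Let $K_\ell$ be the image of $K\subset\mathbb S^{n-1}$ after $\ell$ independent layers of $m$ neurons. Put

$$V=Ef(Z)^2,\qquad\rho_*=\sqrt{(1-\sigma^2)\chi/V}.$$

This is the mean-field rate for two infinitesimally close inputs. The next result shows that it also bounds the growth of a whole data set.

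**Theorem 3.** *For every $\rho>\rho_*$ there are $\delta,c>0$ and $m_0$, depending only on $f$, $\sigma$ and $\rho$, with the following property. Suppose that $m\ge m_0$, $t\ge1$ and $t\max(1,\rho^L)\,\omega(K)\le\delta\sqrt m$. Then, with probability at least $1-1/t-Le^{-cm}$, the first $L$ layers are well defined on the data and*

$$\omega(K_\ell)\le t\rho^\ell\,\omega(K)\qquad\text{for all }\ell\le L.$$

*Proof.* Choose $0<\epsilon<V/3$ with $\sqrt{1-\sigma^2}\,(\sqrt\chi+\epsilon)\le\rho\sqrt{V-3\epsilon}$. Choose $M$ so that $h=\min(f^2,M)$ satisfies $Eh(Z)\ge V-\epsilon$. The function $h$ is $2\sqrt M$-Lipschitz.

Let $T$ be a subset of a unit sphere with $\omega(T)\le\delta\sqrt m$. For small $\delta$, symmetrization and contraction give

$$E\sup_{x\in T}\Big(Eh(Z)-\frac1m\sum_ih(a_i\cdot\tilde x)\Big)\le\frac{4\sqrt M\,w(T)}{\sqrt m}\le\epsilon .$$

Call the layer *good* for $T$ if $\|F(\tilde x)\|^2\ge V-3\epsilon$ for all $x\in T$. By the bounded differences inequality, this has probability at least $1-e^{-cm}$, with $c=2\epsilon^2/M^2$.

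For a good layer, normalization is $(V-3\epsilon)^{-1/2}$-Lipschitz on the outputs. The map $x\mapsto\tilde x$ multiplies the mean width by $\sqrt{1-\sigma^2}$. Decreasing $\delta$ if necessary, we conclude from (4) that the image $T'$ of $T$ satisfies $E[\mathbf 1_{\rm good}\,\omega(T')]\le\rho\,\omega(T)$.

Consider the process $\rho^{-\ell}\omega(K_\ell)$ for $\ell\le L$. Stop it at the value zero at the first layer that is not good, or at its current value when it first exceeds $t\omega(K)$, whichever happens first. Until it stops we have $\omega(K_\ell)\le\delta\sqrt m$, so it is a nonnegative supermartingale. It stops for the first reason with probability at most $Le^{-cm}$. By the maximal inequality, it stops for the second with probability at most $1/t$. $\square$

As an example, let $K$ be the unit vectors in a union of $J$ subspaces of dimension $k$, as in the mixture model of Giryes et al. (2014). Then $\omega(K)\le C\sqrt{k+\log J}$. If $\rho_*<1$, a width of order $k+\log J+\log L$ makes the mean width decay geometrically through all $L$ layers, with any prescribed probability less than one.

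## 5 How Many Samples Represent the Output

Giryes et al. (2014) estimate the amount of training data by the size of an $\epsilon$-net. Theorem 3 carries this estimate over to the features. On its event, Sudakov minoration (Ledoux and Talagrand, 1991) shows that some

$$\exp\big(Ct^2\rho^{2L}\,\omega(K)^2/\epsilon^2\big)$$

data points have features that form an $\epsilon$-net of $K_L$, where $C$ is an absolute constant. Up to the slack in $\rho$, each layer thus multiplies the exponent by $(1-\sigma^2)\chi/V$. The argument based on the Lipschitz constant gives $(1-\sigma^2)/V$. For a clipped linear activation, the gain per layer is the probability that a neuron is not saturated.

## 6 Discussion and Conclusion

We have found the optimal factor by which a wide random layer contracts the mean width of spherical data. Tree-like data sets approach it. For S-shaped activations it is already the factor for two nearby points. The reflection coupling suggests why: optimizing over the data pushes the pre-activations away from the origin, into the region where an S-shaped function is flatter. For softplus or a thresholded ReLU, the same push reaches a steeper region.

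Two questions remain open. First, the proof of (8) uses compactness and gives no rate, and we do not know whether $\kappa_m(f)\le\sqrt\chi$ holds at every finite $m$ for S-shaped $f$. Second, Theorem 3 needs a condition on the width, unlike Theorems 1 and 2. For S-shaped activations it serves only to keep the output norms from below, and removing it would require following the mean width and the norms together.
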